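\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hu}{\widehat{\mathbf{u}}}
\newcommand{\egen}{\epsilon_{\mathrm{gen}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}
\newcommand{\estab}{\epsilon_{\mathrm{stab}}}
\newcommand{\Eopt}{\mathcal{E}_{\mathrm{opt}}}
\newcommand{\Estab}{\mathcal{E}_{\mathrm{stab}}}
\newcommand{\hub}{\operatorname{hub}}

\title{Stability and Excess Risk of Stochastic Gradient Descent\\
for $k$-wise Learning: Sharp Dependence on the Tuple Size}
\author{Claude}
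\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the stability analysis of stochastic gradient descent (SGD) for pairwise learning can be improved when the loss depends on $k$ examples. For smooth convex Lipschitz losses and $n$ examples, that analysis gives excess risk $k/\sqrt n$. We prove that its sum of stability and optimization error cannot be made smaller in order by any algorithm. Nevertheless, the minimax risk is of order $\sqrt{k/n}$, and it is attained by the SGD algorithm that combines each new example with all earlier ones. Our main result concerns the cheaper algorithm that draws one random $k$-tuple per step. Let $p\asymp\min\{1,k^2/n\}$ be the probability that two tuples overlap, and let $\beta$ be the smoothness. With the best constant step size, the worst-case excess risk after $T$ steps has order
\[
\sqrt{k/n}+1/\sqrt T+\beta/T+\min\bigl\{(p/T)^{1/4},\ (\beta p/T)^{1/3}\bigr\},
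\]
capped at one. The upper and lower bounds agree up to universal constants, except for a factor $(\log T)^{1/4}$ when $1<pT\lesssim\log T$. The last term comes from a smooth convex loss on which SGD overfits the overlaps between tuples. As a consequence, random tuples can require $k$ times as many steps as disjoint ones.
\end{abstract}

\section{Introduction}

The subject of this paper is \emph{$k$-wise learning}, in which a model $\bw$ is evaluated by a loss $\ell(\bw,z_1,\dots,z_k)$ on $k$ examples at once. Bipartite ranking, AUC maximization and metric learning are familiar cases with $k=2$. In listwise ranking and contrastive learning, $k$ is the length of a list or the size of a batch, and it cannot be treated as a constant.

The excess risk of SGD is commonly bounded by its \emph{optimization error} plus its \emph{generalization error}, and the latter is controlled by stability. Shen, Yang, Ying and Yuan \cite{shen} carried out this program for pairs. For smooth convex $1$-Lipschitz losses and step sizes $\alpha_t$, they bounded the stability by $\frac4n\sum_t\alpha_t$ and the generalization error by twice the stability. They also showed that twice the stability plus the optimization error is at least the minimax risk.

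Both constants are functions of the tuple size. For general $k$ the stability bound becomes $\frac{2k}{n}\sum_t\alpha_t$, and the passage to generalization costs another factor $k$. The outcome is
\begin{equation}\label{eq:naive}
|\egen|\le\frac{2k^2}{n}\sum_t\alpha_t ,
\end{equation}
which leads to excess risk $k/\sqrt n$ and says nothing once $k\ge\sqrt n$. On the other hand, cutting the sample into $n/k$ disjoint tuples gives $\sqrt{k/n}$. One may therefore ask whether the loss of $\sqrt k$ is due to the analysis or to the use of overlapping tuples. The answer turns out to depend on how the tuples are formed.

\medskip
\noindent{\bf Main Contribution.} Our first contribution is a pair of upper bounds that improve on \eqref{eq:naive}. The $k$-wise version of the algorithm in \cite{shen} reaches the minimax rate $\sqrt{k/n}$ in one pass (Theorems~\ref{thm:history} and~\ref{thm:minimax}). For SGD with one random tuple per step, we replace \eqref{eq:naive} by
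\begin{equation}\label{eq:new}
|\egen|\lesssim\frac kn\sum_t\alpha_t+\min\Bigl\{1,\frac{k}{\sqrt n}\Bigr\}\Bigl(\sum_t\alpha_t^2\Bigr)^{1/2}
\end{equation}
(Theorem~\ref{thm:random}). The trade-off inequality of \cite{shen} cannot deliver the minimax rate: for every randomized algorithm, it certifies no more than $\min\{1,k/\sqrt n\}$ (Theorem~\ref{thm:tradeoff}).

Our second and main contribution is a lower bound showing that \eqref{eq:new} is the limit of such improvements. Its second term occurs in the excess risk itself, for a smooth convex loss on which every update is non-expansive (Theorem~\ref{thm:main}). This determines the tuned worst-case risk as a function of $n$, $k$, $T$ and $\beta$ (Theorem~\ref{thm:rate}). For instance, let $\log n\ll k\le\sqrt n$ and $\beta=\sqrt{n/k}$, and allow $T=n/k$ gradient evaluations. Disjoint tuples give risk $k^{1/2}/\sqrt n$. Random tuples give $k/\sqrt n$ with the usual step size $1/\sqrt T$, and $k^{3/4}/\sqrt n$ with the best constant step size.

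\medskip
\noindent{\bf Related Work.} The closest work is \cite{shen}. It builds on the stability bounds of Hardt, Recht and Singer \cite{hardt} and the trade-off of Chen, Jin and Yu \cite{cjy}, and its algorithm goes back to \cite{wang,kar}. SGD with random pairs was analyzed in \cite{llk,lly}, with consecutive pairs in \cite{yang}, and with triplets in \cite{triplet}. These papers fix $k$ at two or three. Random tuples of general size were studied through incomplete U-statistics in \cite{papa,ccb}, where generalization is obtained from the complexity of the model class. We know of no earlier dimension-free analysis that is sharp in $k$.

In pointwise learning, the stability bound for smooth convex losses is tight \cite{zhang}, and one epoch of sampling with replacement attains the optimal risk \cite{hardt,koren}. A term of the form $(\sum_t\alpha_t^2)^{1/2}$, and the resulting rate $T^{-1/4}$, are known for \emph{non-smooth} losses \cite{bassily,akl}. There they are caused by expansive updates, which our example does not have.

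Our construction borrows two ideas from that literature. One is to penalize coordinates that the training losses do not see \cite{ssss}. The other is to store the data in the iterate and decode them later, as in \cite{ssk}. The new ingredients are the use of overlaps to distinguish training tuples from test tuples, and a smooth convex mechanism that merges about $1/p$ tuples into one direction.

\medskip
\noindent{\bf Organization of this paper.} Section~\ref{sec:prelim} fixes the setting. Upper bounds are proved in Section~\ref{sec:upper}, and lower bounds are given in Section~\ref{sec:lower}. Section~\ref{sec:examples} works out special cases, and Section~\ref{sec:conclusion} lists what remains open. The longer lower-bound proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

Let $S=(z_1,\dots,z_n)$ consist of independent draws from a distribution $D$ on $\Z$. For a $k$-subset $I$ of $[n]=\{1,\dots,n\}$, write $z_I=(z_i)_{i\in I}$. The population and empirical risks are
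\[
R(\bw)=\E\,\ell(\bw,z_1,\dots,z_k),\qquad
R_S(\bw)=\binom nk^{-1}\sum_{|I|=k}\ell(\bw,z_I).
\]
The model lies in the closed unit ball $\Omega$ of $\R^d$, and $\Pi$ is the projection onto $\Omega$. For $\beta\ge1$, the class $\Lb$ contains the losses that are symmetric in the examples, convex and $\beta$-smooth in $\bw\in\R^d$, and satisfy $\|\nabla\ell\|\le1$ on $\Omega$. Neither $d$ nor $\Z$ is restricted.

Throughout, $n\ge121$, $2\le k\le n/11$ and $T\ge2$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive universal constants. Two independent uniform $k$-subsets of $[n]$ intersect with probability
\[
p=1-\binom{n-k}{k}\Big/\binom nk,\qquad
\tfrac12\min\{1,k^2/n\}\le1-e^{-k^2/n}\le p\le\min\{1,k^2/n\}.
\]

\subsection{SGD for $k$-wise Learning}

\emph{History SGD} starts from $\bw_k=0$ and, for $k\le t\le n$, sets
\begin{equation}\label{eq:history}
\bw_{t+1}=\Pi\bigl(\bw_t-\alpha\nabla F_t(\bw_t)\bigr),\qquad
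F_t(\bw)=\binom{t-1}{k-1}^{-1}\sum_{J\subseteq[t-1],\ |J|=k-1}\ell(\bw,z_{J\cup\{t\}}).
\end{equation}
It returns the average of $\bw_k,\dots,\bw_n$. The sample may first be permuted at random, which does not change the distribution of the output. For $k=2$ this is, up to indexing, one epoch of the projected algorithm of \cite{shen} under the permutation rule.

\emph{Random-tuple SGD} draws independent uniform $k$-subsets $I_1,I_2,\dots$ of $[n]$, starts from $\bw_1=0$, and sets
\begin{equation}\label{eq:random}
\bw_{t+1}=\Pi\bigl(\bw_t-\alpha_t\nabla\ell(\bw_t,z_{I_t})\bigr).
\end{equation}
Its output $\hw$ is either $\bw_T$ or $\bar\bw_T=\frac1T\sum_{t=1}^T\bw_t$. Unlike \eqref{eq:history}, it needs only one gradient per step, whatever the value of $k$.

\subsection{Stability and the Error Decomposition}

Let $\bw^*$ minimize $R$ on $\Omega$, and put $\Delta R(\bw)=R(\bw)-R(\bw^*)$. For a randomized algorithm $A$ with values in $\Omega$, define
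\[
\egen=\E\bigl[R(A(S))-R_S(A(S))\bigr],\qquad
\eopt=\E\bigl[R_S(A(S))-\min_\Omega R_S\bigr].
\]
Following \cite{shen}, the \emph{random uniform stability} $\estab$ is the supremum of $\E_A[\ell(A(S),\mathbf z)-\ell(A(S'),\mathbf z)]$ over all $\mathbf z\in\Z^k$ and all samples $S,S'$ that differ in one position. Resampling the entries of a tuple one at a time gives $|\egen|\le k\estab$, and therefore
\begin{equation}\label{eq:decomp}
\E\,\Delta R(A(S))\le\egen+\eopt\le k\,\estab+\eopt .
\end{equation}
A random tuple contains a given position with probability $k/n$. The argument of \cite{hardt,shen} thus gives $\estab\le\frac{2k}{n}\sum_t\alpha_t$ for step sizes at most $2/\beta$, which explains \eqref{eq:naive}.

We use three known facts.
\begin{itemize}
\item[(F1)] If $f$ is convex and $\beta$-smooth on $\R^d$ and $0\le\alpha\le2/\beta$, then $\bw\mapsto\bw-\alpha\nabla f(\bw)$ is $1$-Lipschitz \cite{hardt}.
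\item[(F2)] Let $f_1,\dots,f_T$ be convex, with gradients of norm at most one on $\Omega$. Projected online gradient descent from $0$ with step size $\alpha$ satisfies $\frac1T\sum_t(f_t(\bw_t)-f_t(\bw))\le\frac1{2\alpha T}+\frac\alpha2$ for all $\bw\in\Omega$ \cite{zinkevich}. In particular, the averaged output of \eqref{eq:random} has $\eopt\le\frac1{2\alpha T}+\frac\alpha2$.
\item[(F3)] A U-statistic of order $k$ on $n$ independent examples has variance at most $k/n$ times the variance of its kernel \cite{hoeffding}. Summing over coordinates extends this to vector-valued kernels.
\end{itemize}

\section{Stability Analysis by Deleting a Random Tuple}\label{sec:upper}

Deleting $k$ examples destroys a fraction $p$ of all tuples, and \eqref{eq:naive} charges for each of them in full. We shall see that, when the deleted examples are random, the average gradient moves only by about $k/n$.

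\subsection{Warm-up: A Spectral Inequality}

The following lemma is classical. For $q=r$ it is the eigenvalue bound for Kneser graphs \cite{lovasz}. We include the standard proof by up and down operators \cite{stanley}. Its value here is that $g$ is arbitrary, so the lemma applies to gradients taken at a data-dependent point.

\begin{lemma}\label{lem:spectral}
Let $1\le r<m$ and $0\le q\le m-r$. Let $g$ assign a vector of norm at most one to each $r$-subset of $[m]$. Write $\bar g$ for its average, and $\bar g_H$ for its average over the subsets disjoint from $H$. If $H$ is a uniform $q$-subset of $[m]$, then
\[
\E\|\bar g_H-\bar g\|^2\le\frac{qr}{(m-q)(m-r)}.
\]
\end{lemma}

\begin{proof}
The mean square of $g-\bar g$ is at most one. Working coordinate by coordinate, it suffices to bound the ratio of the mean squares of $\bar g_H$ and $g$ for real $g$ with zero sum.

For a function $f$ on $i$-subsets, let $U_if$ map an $(i+1)$-subset to the sum of $f$ over its $i$-subsets. Each $i$-subset has $m-i$ supersets of size $i+1$ and $i$ subsets of size $i-1$. Two distinct $i$-subsets share such a superset exactly when they share such a subset, and both are then unique. Hence, in the counting norm,
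\[
\|U_if\|^2=\|U_{i-1}^*f\|^2+(m-2i)\|f\|^2 .
\]
The operators $U_i$ and $U_i^*$ preserve functions of zero sum, and $U_0^*$ annihilates them. By induction, $\|U_if\|^2\le i(m-i-1)\|f\|^2$ for such functions.

For $|X|=i\ge r$, let $g_i(X)$ be the average of $g$ over the $r$-subsets of $X$. Then $g_{i+1}=U_ig_i/(i+1)$. Since $\binom m{i+1}=\binom mi\frac{m-i}{i+1}$, the mean square of $g_{i+1}$ is at most $\frac{i}{i+1}\cdot\frac{m-i-1}{m-i}$ times that of $g_i$. The product of these factors over $r\le i<m-q$ is the stated bound, and $\bar g_H=g_{m-q}([m]\setminus H)$.
\end{proof}

\subsection{History SGD}

\begin{theorem}\label{thm:history}
Let $\ell\in\Lb$ and $0<\alpha\le2/\beta$. The expected excess risk of history SGD is at most $\frac1{\alpha n}+17k\alpha$. If $\beta\le2\sqrt{kn}$, the choice $\alpha=1/\sqrt{kn}$ therefore gives $18\sqrt{k/n}$.
\end{theorem}

\begin{proof}
Fix $t$, and let $H$ be a uniform $(k-1)$-subset of $[t-1]$, independent of $S$. For $k\le i<t$, let $F_i^H$ be the average of those terms of $F_i$ whose index sets avoid $H$, with $F_i^H=0$ if there are none. Define $\bu_k=0$ and $\bu_{i+1}=\Pi(\bu_i-\alpha\nabla F_i^H(\bu_i))$. By (F1),
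\[
\|\bw_t-\bu_t\|\le\alpha\sum_{i=k}^{t-1}\|\nabla F_i(\bw_i)-\nabla F_i^H(\bw_i)\|.
\]
At most $2k$ indices satisfy $i\le2k$ or $i\in H$, and together they contribute at most $4k$ to the sum.

For $i>2k$, put $m=i-1$ and $q=|H\cap[m]|$. Given $S$, $q$ and the event $i\notin H$, the point $\bw_i$ is fixed and $H\cap[m]$ is a uniform $q$-subset. Lemma~\ref{lem:spectral} with $r=k-1$ bounds the conditional mean of the $i$-th term by $2\sqrt{qk}/m$. Since $\E q\le km/(t-1)$, the remaining terms have total expectation at most $\sum_{m<t}2k/\sqrt{m(t-1)}\le4k$. Thus $\E\|\bw_t-\bu_t\|\le8k\alpha$.

Given $H$, the point $\bu_t$ is independent of $z_{H\cup\{t\}}$, so $\E\,\ell(\bu_t,z_{H\cup\{t\}})=\E R(\bu_t)$. The Lipschitz condition now gives
\[
\E[R(\bw_t)-F_t(\bw_t)]=\E[R(\bw_t)-\ell(\bw_t,z_{H\cup\{t\}})]\le16k\alpha .
\]
The claim follows from (F2), the identity $\E F_t(\bw^*)=R(\bw^*)$, the convexity of $R$, and $n-k+1\ge n/2$.
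\end{proof}

\subsection{Random-Tuple SGD}

\begin{theorem}\label{thm:random}
Let $\ell\in\Lb$ and $0\le\alpha_t\le2/\beta$, and put
\[
\delta=\frac{k}{n-k}\sum_{t<T}\alpha_t+\Bigl(12\,p\sum_{t<T}\alpha_t^2\Bigr)^{1/2}.
\]
Both outputs of \eqref{eq:random} satisfy
\[
\text{\rm(a)}\quad|\egen|\le2\delta,\qquad\qquad
\text{\rm(b)}\quad\E\,\Delta R(\hw)\le4\eopt+8\sqrt{k/n}+3\beta\delta^2 .
\]
\end{theorem}

\begin{proof}
Let $H$ be a uniform $k$-subset, independent of $S$ and of the $I_t$. Set $J_t=I_t$ if $I_t\cap H=\emptyset$. Otherwise, draw a new uniform $k$-subset $J_t$ of $[n]\setminus H$. Given $H$, the sets $J_t$ are independent uniform $k$-subsets of $[n]\setminus H$. Let $\bu_t$ be the iterates of \eqref{eq:random} with $J_t$ in place of $I_t$, and let $\hu$ be the corresponding output. Define
\begin{align*}
d_t&=\bw_t-\bu_t,\\
d_t'&=d_t-\alpha_t\bigl(\nabla\ell(\bw_t,z_{J_t})-\nabla\ell(\bu_t,z_{J_t})\bigr),\\
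\xi_t&=\nabla\ell(\bw_t,z_{I_t})-\nabla\ell(\bw_t,z_{J_t}).
\end{align*}
We have $\|d_t'\|\le\|d_t\|$ by (F1). Moreover $\|d_t'-d_t\|\le2\alpha_t$ and $\|\xi_t\|\le2\cdot\mathbb I_{\{I_t\cap H\ne\emptyset\}}$. Therefore
\[
\|d_{t+1}\|^2\le\|d_t'-\alpha_t\xi_t\|^2
\le\|d_t\|^2-2\alpha_t\langle d_t,\xi_t\rangle+12\alpha_t^2\,\mathbb I_{\{I_t\cap H\ne\emptyset\}}.
\]
Given $S$, $H$ and the earlier steps, the mean of $\xi_t$ is $\bar g-\bar g_H$ for $g(I)=\nabla\ell(\bw_t,z_I)$. The pair $(S,\bw_t)$ is independent of $H$, so Lemma~\ref{lem:spectral} bounds the root mean square of this vector by $\lambda=k/(n-k)$. With $\delta_t^2=\E\|d_t\|^2$, the Cauchy--Schwarz inequality yields
\[
\delta_{t+1}^2\le(\delta_t+\lambda\alpha_t)^2+12p\alpha_t^2 .
\]
For nonnegative numbers, $\sqrt{(x+y)^2+z^2}\le x+\sqrt{y^2+z^2}$. Induction thus gives $\delta_t\le\delta$ for $t\le T$, and so $\E\|\hw-\hu\|^2\le\delta^2$.

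(a) We have $\egen=\E[R(\hw)-\ell(\hw,z_H)]$. The same expression with $\hu$ in place of $\hw$ vanishes, because $\hu$ does not use $z_H$. The two expressions differ by at most $2\delta$.

(b) We use the self-bounding property of smooth functions, as in \cite{sst,leiying}. The function
\[
Q(\bw,\mathbf z)=\ell(\bw,\mathbf z)-\ell(\bw^*,\mathbf z)-\langle\nabla\ell(\bw^*,\mathbf z),\bw-\bw^*\rangle
\]
is nonnegative and $\beta$-smooth on $\R^d$. Hence $\|\nabla Q\|^2\le2\beta Q$, and $Q(\bu,\mathbf z)\le2Q(\bw,\mathbf z)+\beta\|\bu-\bw\|^2$ for all $\bu,\bw$. Let $\bar Q$ be the population mean of $Q$. Applying the last inequality twice,
\[
\E\bar Q(\hw)\le2\E\bar Q(\hu)+\beta\delta^2=2\E Q(\hu,z_H)+\beta\delta^2\le4\E Q(\hw,z_H)+3\beta\delta^2 .
\]
Put $\nu=\E\langle\nabla R(\bw^*),\hw-\bw^*\rangle$, which is nonnegative by the optimality of $\bw^*$. Applying (F3) to $\nabla R_S(\bw^*)$ gives $\E Q(\hw,z_H)\le\eopt-\nu+2\sqrt{k/n}$. Since $\E\,\Delta R(\hw)=\E\bar Q(\hw)+\nu$, part (b) follows.
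\end{proof}

\section{Lower Bounds and the Trade-off with Optimization Error}\label{sec:lower}

\subsection{Minimax Lower Bound}

The hard instances in \cite{shen} are averages of pointwise losses. To see the dependence on $k$, we use instead a loss that reacts to a single rare example in the tuple.

\begin{theorem}\label{thm:minimax}
There is a linear loss $\ell\in\mathcal L_1$ such that every randomized algorithm has $\E\,\Delta R(A(S))\ge\frac1{22}\sqrt{k/n}$ for some $D$.
\end{theorem}

The proof is a routine use of Le Cam's method and is given in Appendix~\ref{app:easy}. It shows that Theorem~\ref{thm:history} is optimal.

\subsection{The Limit of Uniform Stability}

Let $\Estab$ and $\Eopt$ be the suprema of $\estab$ and $\eopt$ over $\ell\in\Lb$ and all $D$. The algorithm is allowed to depend on $\ell$.

\begin{theorem}\label{thm:tradeoff}
Let $k/n\le\varepsilon\le1/11$. Every randomized algorithm with $\Eopt\le\varepsilon$ has $\Estab\ge k/(66n\varepsilon)$. Consequently, every randomized algorithm satisfies
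\[
k\,\Estab+\Eopt\ge\tfrac1{11}\min\{1,k/\sqrt n\}.
\]
\end{theorem}

\begin{proof}
Take $d=1$ and $\Z=\{0,1\}$. Let $\ell(w,\mathbf z)=2\varepsilon w$ if $\mathbf z$ is all zero, and $\ell(w,\mathbf z)=-w$ otherwise. Write $m(S)=\E_A A(S)$. The guarantee for the point mass at $0$ forces $m(0,\dots,0)\le-1/2$. Changing one example changes $m$ by at most $\Estab$.

Put $j_0=\lceil10n\varepsilon/k\rceil$, so that $10\le j_0\le11n\varepsilon/k\le n/2$. Suppose that $\Estab\le1/(6j_0)$, and consider a sample with $j\in[j_0,3j_0]$ ones. Then $m(S)\le0$, while the slope of $R_S$ is at most
\[
2\varepsilon-(1-e^{-jk/n})\le2\varepsilon-(1-e^{-10\varepsilon})\le-3\varepsilon .
\]
The optimization error on this sample is thus at least $3\varepsilon$. If $D$ is Bernoulli with parameter $2j_0/n$, such samples have probability at least $4/5$ by Chebyshev's inequality. This contradicts $\Eopt\le\varepsilon$. Hence $\Estab>1/(6j_0)\ge k/(66n\varepsilon)$. The second claim follows by taking $\varepsilon=\frac1{11}\min\{1,k/\sqrt n\}$.
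\end{proof}

For $k\le\sqrt n$, the two sides of the trade-off inequality of \cite{shen} are therefore always a factor of order $\sqrt k$ or more apart.

\subsection{Lower Bounds for Random-Tuple SGD}

From now on the step size is a constant $\alpha>0$. Let $\mathcal E(\alpha,T)$ be the supremum of $\E\,\Delta R(\bar\bw_T)$ for algorithm \eqref{eq:random}, taken over $\ell\in\Lb$ and all $D$. We first record what linear losses give. The proof is in Appendix~\ref{app:easy}.

\begin{lemma}\label{lem:linear}
The averaged output of \eqref{eq:random} has the following properties.
\begin{itemize}
\item[\rm(a)] $\mathcal E(\alpha,T)\ge\frac14\min\{1,1/(\alpha T)\}$.
\item[\rm(b)] $\mathcal E(\alpha,T)\ge c/\sqrt T$.
\item[\rm(c)] If $\alpha^2(T+T^2k/n)\le1/2$, then $\egen\ge k\alpha T/(10n)$ for some $\ell\in\mathcal L_1$ and some $D$.
\end{itemize}
\end{lemma}

The next theorem is our main lower bound.

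\begin{theorem}\label{thm:main}
There are universal constants $C_0,c>0$ with the following property. Suppose that $T\le n$, $pT\ge C_0\log T$ and $\alpha\ge1/T$, and put
\[
\sigma=\min\{\alpha,T^{-1/2}\}\sqrt{pT}.
\]
For every $\beta\ge1$ there are $\ell\in\Lb$ and $D$ such that both outputs of \eqref{eq:random} satisfy
\[
\E\,\Delta R(\hw)\ge c\min\{\sigma,\beta\sigma^2\}
\qquad\text{and}\qquad
\egen\ge c\min\{\sigma,\beta\sigma^2\}.
\]
\end{theorem}

Under these hypotheses, take $\alpha\le T^{-1/2}$ and $1/\sigma\le\beta\le2/\alpha$. The lower bound is then of order $\alpha\sqrt{pT}$, which matches the second term of Theorem~\ref{thm:random}(a). Lemma~\ref{lem:linear}(c) matches the first term.

The proof is in Appendix~\ref{app:main}, and we describe its idea here. Each step records its tuple in a coordinate of its own. The tuples are divided into about $pT$ groups. A random training tuple then overlaps some member of almost every group, whereas a test tuple overlaps none. A weak coupling term converts each group into a vector of length about $\alpha$ whose direction depends on all of its early members. The loss of a tuple penalizes only the directions belonging to groups that it does not overlap. Training therefore never meets the penalty, but a test tuple is penalized for a vector of length about $\alpha\sqrt{pT}$.

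A ridge term of strength about $1/(\alpha T)$ plays two roles. It makes the loss convex. It also shrinks each record according to its age, which lets the coupling ignore late arrivals and push in a fixed direction.

We can now determine the tuned risk. Define
\[
\Phi=\min\Bigl\{1,\ \sqrt{\frac kn}+\frac1{\sqrt T}+\frac\beta T+\Lambda\Bigr\},
\qquad
\Lambda=\min\Bigl\{\Bigl(\frac pT\Bigr)^{1/4},\Bigl(\frac{\beta p}{T}\Bigr)^{1/3}\Bigr\}.
\]

\begin{theorem}\label{thm:rate}
If $pT\le1$ or $pT\ge C_0\log T$, then
\[
c\,\Phi\le\inf_{0<\alpha\le2/\beta}\mathcal E(\alpha,T)\le C\,\Phi .
\]
In the remaining range, the same statement holds with the lower bound divided by $(\log T)^{1/4}$.
\end{theorem}

\begin{proof}
1) We begin with the upper bound. Since $\Delta R\le2$, we may assume $\Phi<1$. Take $\alpha=1/(\Phi T)$, which is at most $\min\{1/\beta,T^{-1/2}\}$. Then $\eopt\le\Phi$ by (F2). In Theorem~\ref{thm:random} we have $\delta\le2\Phi+4\sigma$, where $\sigma=\sqrt{p/T}/\Phi$.

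If $\sigma\le\Phi$, Theorem~\ref{thm:random}(a) and \eqref{eq:decomp} finish the proof. Otherwise $\Phi<(p/T)^{1/4}$, so $\Phi\ge\Lambda$ forces $\Phi\ge(\beta p/T)^{1/3}$. Then $\beta\delta^2\le36\beta\sigma^2\le36\Phi$, and Theorem~\ref{thm:random}(b) applies.

2) For the lower bound, Theorem~\ref{thm:minimax} and Lemma~\ref{lem:linear}(a,b) account for every term except $\Lambda$. We have $\Lambda\le\sqrt{k/n}$ if $T>n$, and always $\Lambda\le(pT)^{1/4}T^{-1/2}$. It therefore remains to show $\mathcal E(\alpha,T)\ge c\Lambda$ when $T\le n$, $pT\ge C_0\log T$ and $\Lambda\ge T^{-1/2}$.

Note that $\Lambda\le1$. If $\alpha\le1/(\Lambda T)$, use Lemma~\ref{lem:linear}(a). Otherwise Theorem~\ref{thm:main} applies with $\sigma\ge\sqrt{p/T}/\Lambda$. By the definition of $\Lambda$, both $\sigma$ and $\beta\sigma^2$ are at least $\Lambda$.
\end{proof}

\section{Examples}\label{sec:examples}

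\subsection{Random versus Disjoint Tuples}

One pass over $\lfloor n/k\rfloor$ disjoint tuples has excess risk $O(\sqrt{k/n})$ by (F2). For fixed $k$, a comparable number of random tuples does equally well. This fails when $k$ grows.

\begin{corollary}\label{cor:epoch}
Let $n\to\infty$ with $k/\log n\to\infty$, $k\le\sqrt n$ and $1\le\beta\le\sqrt{n/k}$.
\begin{itemize}
\item[\rm(a)] For $T=\lfloor n/k\rfloor$, the tuned worst-case risk of random-tuple SGD has order
\[
\sqrt{k/n}+\min\bigl\{k^{3/4}n^{-1/2},\ \beta^{1/3}k\,n^{-2/3}\bigr\}.
\]
\item[\rm(b)] For $T=\lfloor n/k\rfloor$ and $\beta=\sqrt{n/k}$, we have $\mathcal E(T^{-1/2},T)\asymp k/\sqrt n$.
\item[\rm(c)] The tuned worst-case risk is $O(\sqrt{k/n})$ if and only if $n/k+\beta\sqrt{nk}=O(T)$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $p\asymp k^2/n$, and $pT\ge C_0\log T$ holds for large $n$ whenever $n/k=O(T)$. Part (a) is a special case of Theorem~\ref{thm:rate}. Part (b) follows from (F2) and Theorems~\ref{thm:random}(a) and~\ref{thm:main}, with $\sigma=\sqrt p$. For (c), the condition $n/k=O(T)$ is necessary by Lemma~\ref{lem:linear}(b), and it makes both $T^{-1/2}$ and $\beta/T$ of size $O(\sqrt{k/n})$. Finally, $\Lambda=O(\sqrt{k/n})$ holds exactly when $\min\{n,\beta\sqrt{nk}\}=O(T)$, and this minimum equals $\beta\sqrt{nk}$.
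\end{proof}

For $\beta=1$, one epoch of random tuples is thus rate-optimal exactly when $k=O(n^{1/3})$. For $\beta=\sqrt{n/k}$, the number of epochs needed has order $k$. Beyond the range of the corollary, let $k\ge\sqrt n$, $\beta=1$ and $\alpha=T^{-1/2}$. Theorem~\ref{thm:main} then gives constant excess risk for every $T$ between a universal constant and $n$, although the minimax risk may be as small as $n^{-1/4}$.

\subsection{Listwise Ranking}

Let $z=(x,y)$ with $\|x\|\le1/2$, and consider the ListNet loss \cite{cao} with linear scores,
\[
\ell(\bw,z_1,\dots,z_k)=\log\sum_{i=1}^ke^{\langle\bw,x_i\rangle}-\sum_{i=1}^k\frac{e^{y_i}}{\sum_je^{y_j}}\langle\bw,x_i\rangle .
\]
Its gradient is a difference of two convex combinations of the $x_i$, and its Hessian is the covariance of a distribution on the $x_i$. Hence $\ell\in\mathcal L_1$ for every list length. For $k\le\sqrt n$, Theorem~\ref{thm:rate} gives excess risk $O(\sqrt{k/n})$ after $\lceil n/k+\sqrt{nk}\rceil$ random lists, in any dimension. Our lower bounds concern the class $\Lb$, and we do not claim them for this particular loss.

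\section{Conclusion}\label{sec:conclusion}

The stability analysis of pairwise SGD pays for the tuple size twice. One factor $k$ can be removed when each new example is combined with the whole history. With one random tuple per step it can be removed only in part, because overlaps between tuples cause real overfitting. For $k=2$ these effects are confined to the constants, but they become polynomial when $k$ is a power of $n$.

Three questions remain. First, our bounds differ by a factor $(\log T)^{1/4}$ when $1<pT<C_0\log T$. Second, Theorem~\ref{thm:main} treats constant step sizes and independent tuples, so it does not cover decaying step sizes or repeated reshuffling. Third, the dimension of our example is finite but very large, and we do not know the smallest dimension in which the effect occurs.

\appendix

\section{Proofs of Theorem~\ref{thm:minimax} and Lemma~\ref{lem:linear}}\label{app:easy}

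\noindent{\bf Proof of Theorem~\ref{thm:minimax}.}
Take $d=1$, $\Z=\{0,1\}$ and $\ell(w,\mathbf z)=w\,h(\mathbf z)$, where $h=-1$ on the all-zero tuple and $h=1$ elsewhere. For $0<\varepsilon\le1/2$, let $D_\pm$ be the Bernoulli distributions with parameters
\[
\pi_\pm=1-e^{-u_\pm/k},\qquad u_\pm=\log\frac{2}{1\mp\varepsilon}.
\]
The population risks are $\pm\varepsilon w$, so the excess risks are $\varepsilon(1\pm w)$. If the two laws of the output are within total variation distance $1/2$, the two expected excess risks sum to at least $\varepsilon$.

We have $\pi_+-\pi_-\le3\varepsilon/k$ and $1/(3k)\le\pi_+\le1/2$. Hence
\[
\mathrm{KL}(D_-^n\|D_+^n)\le\frac{n(\pi_+-\pi_-)^2}{\pi_+(1-\pi_+)}\le\frac{54n\varepsilon^2}{k}.
\]
For $\varepsilon=\frac1{11}\sqrt{k/n}$ this is less than $1/2$, and Pinsker's inequality completes the proof. \hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem:linear}.}
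(a) Take $d=1$ and $\ell=-gw$ with $g=\min\{1,1/(2\alpha T)\}$. All iterates are at most $1/2$, so the excess risk is at least $g/2$.

(b) Put $\varepsilon=1/(8\sqrt T)$. If $\sqrt{k/n}>\varepsilon$, apply Theorem~\ref{thm:minimax}. Otherwise use the loss and distributions from its proof with this $\varepsilon$. The output is a function of the signs $h(z_{I_t})$, $t\le T$. Given $S$, these are independent with mean $\bar h=\binom nk^{-1}\sum_Ih(z_I)$. By Pinsker's inequality, their conditional law is within $|\bar h|\sqrt{T/2}$ of the uniform law. By (F3), $\E|\bar h|\le2\varepsilon$ under both distributions. The two laws of the signs are therefore within $1/2$ of each other, and the excess risk is at least $\varepsilon/2$ for one of them.

(c) Let $D$ be uniform on $[N]$, let $d=N$, and put $\ell(\bw,\mathbf z)=-k^{-1/2}\sum_{z\in V}\bw[z]$, where $V$ is the set of entries of $\mathbf z$. The iterates are nonnegative and supported on the sample. As $N\to\infty$, we have $R(\bar\bw_T)\to0$ uniformly, and the examples are distinct with probability tending to one. Condition on that event, so that $R_S(\bar\bw_T)=-\frac{\sqrt k}{n}\sum_z\bar\bw_T[z]\le0$.

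Without projection, the norms $\|\bw_t\|$ increase with $t$, and $\E\|\bw_T\|^2\le\alpha^2(T+T^2k/n)\le1/2$. So with probability at least $1/2$ no projection occurs, and then $R_S(\bar\bw_T)=-k\alpha(T-1)/(2n)$. The claim follows for large $N$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We have $n\ge T\ge pT\ge C_0\log2$ and $k^2\ge pn\ge C_0\log2$. By taking $C_0$ large, we may thus assume that $n$, $T$ and $k$ exceed any given constant. Set
\begin{gather*}
\omega=\frac1{200},\qquad T_0=\lfloor\omega T\rfloor,\qquad B=\Bigl\lfloor\frac{\omega^3pT}{4}\Bigr\rfloor,\\
a=\frac14\min\{\alpha,T^{-1/2}\},\qquad s=a\sqrt B,\qquad
\mu=\frac1{4\alpha T},\qquad\rho=1-\frac1{4T}.
\end{gather*}
Then $B\ge1$, $c\sigma\le s\le1/4$, $\mu\le1/4$ and $\rho^T\ge3/4$.

Let $D$ be uniform on $\Z=[N]$, where $N$ is chosen sufficiently large in terms of the other parameters. Let $\V$ be the family of nonempty subsets of $[N]$ with at most $k$ elements. The loss will depend on a tuple only through its set of entries $V\in\V$. Write $V_t$ for the set of entries of $z_{I_t}$, for $1\le t\le T$. The subset $I_T$ is not used in computing $\hw$, so
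\begin{equation}\label{eq:gapT}
\egen=\E\bigl[R(\hw)-\ell(\hw,V_T)\bigr].
\end{equation}

\subsection*{Step 1: Grouping the tuples}

Consider a partition $\V=\V_1\cup\dots\cup\V_B$. For $t>T_0$, say that step $t$ \emph{hits} group $j$ if some $i\le T_0$ has $V_i\in\V_j$ and $I_i\cap I_t\ne\emptyset$. Call an outcome \emph{good} if $V_1,\dots,V_T$ are distinct and every step $t\in(T_0,T]$ hits all but at most $\omega^2B$ groups. We claim that, for some partition,
\begin{equation}\label{eq:good}
\mathbb P\{\text{the outcome is good}\}\ge1-3T^{-3}.
\end{equation}

Assign the members of $\V$ to groups independently and uniformly. The sets $V_t$ fail to be distinct with probability at most $n^2/N+T^2/\binom nk$. This is at most $2T^{-3}$ for large $N$, because $\binom nk\ge\binom n6\ge n^5$.

When the $V_t$ are distinct, their group labels are independent and uniform. It is therefore enough to bound the second kind of failure for labels drawn independently of everything else. Fix $t>T_0$ and a collection of more than $\omega^2B$ groups. Given $I_t$, each $i\le T_0$ independently produces a hit in that collection with probability at least $p\omega^2$. A union bound, with $T_0\ge\omega T/2$, bounds the failure probability by
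\[
T\,2^B\exp(-p\omega^2T_0)\le T\exp(-\omega^3pT/4)\le T^{-3}.
\]
So \eqref{eq:good} holds on average over partitions. We fix one for which it holds.

\subsection*{Step 2: The coupling term}

Write $\bw=(v,x,y)$ with $v\in\R$, $x\in\R^{\V}$ and $y=(y_1,\dots,y_B)$. Here $y_j$ lies in $\bigotimes_{V\in\V_j}\R^2$, and its coordinates are indexed by the subfamilies $\mathcal F\subseteq\V_j$. The coordinate $v$ will act as a clock, and $x$ will record the tuples.

Fix three $C^\infty$ functions, independently of all parameters:
\begin{itemize}
\item $\varphi:\R\to[0,\pi/2]$ equals $\pi/2$ on $[1,1.01]$ and vanishes outside $(0.5,1.05)$;
\item $\kappa:\R\to\R$ has compact support and equals $1/(1-2v)$ for $v\in[0,1/4]$;
\item $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$.
\end{itemize}
Define the angles $\phi_V(\bw)=\varphi(\kappa(v)x[V]/a)$ and the vectors $\Psi_j=\bigotimes_{V\in\V_j}(\cos\phi_V,\sin\phi_V)$. This is the product feature map used, for a different purpose, in \cite{stoudenmire}. In coordinates,
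\begin{equation}\label{eq:Psi}
\Psi_j(\bw)[\mathcal F]=\prod_{V\in\mathcal F}\sin\phi_V\prod_{V\in\V_j\setminus\mathcal F}\cos\phi_V .
\end{equation}
Each $\Psi_j$ is a unit vector with nonnegative entries, and it does not depend on $y$. Put
\[
\psi(\bw)=\bigl(a\Psi_j(\bw)\bigr)_{j\le B},\qquad
G(\bw)=\chi(\|\bw\|)\sum_{j=1}^Ba\,\chi(\|y_j\|/a)\,\langle y_j,\Psi_j(\bw)\rangle .
\]
Note that $\|\psi(\bw)\|=s$ for every $\bw$.

\begin{lemma}\label{lem:G}
There is a universal constant $K\ge1$ such that $\|\nabla^2G\|\le K$ everywhere. Moreover, on $\Omega$ we have $|G|\le K$ and $\|\nabla G\|\le Ks$, and $\psi$ is $K$-Lipschitz.
\end{lemma}

\begin{proof}
It suffices to consider $\|\bw\|\le2$. Dots denote derivatives along a unit direction $(h^v,h^x,h^y)$. Let $x_j$ and $h^x_j$ be the restrictions of $x$ and $h^x$ to $\V_j$, and put $m_j=\|x_j\|+\|h^x_j\|$. Then $\sum_jm_j^2\le10$.

The first two derivatives of $\kappa(v)x_j/a$ have norm at most $Cm_j/a$. Using $\|\cdot\|_4\le\|\cdot\|_2$, we see that the vector $\phi_j=(\phi_V)_{V\in\V_j}$ satisfies
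\[
\|\dot\phi_j\|\le Cm_j/a,\qquad\|\ddot\phi_j\|\le C(m_j^2/a^2+m_j/a).
\]
As a function of the angles, $\Psi_j$ has $\partial_V^2\Psi_j=-\Psi_j$. The vector $\Psi_j$, its first partial derivatives, and its mixed second partial derivatives over unordered pairs form an orthonormal family. Consequently
\[
\|\dot\Psi_j\|=\|\dot\phi_j\|,\qquad\|\ddot\Psi_j\|\le\|\ddot\phi_j\|+\sqrt3\,\|\dot\phi_j\|^2 .
\]
In particular $\|\dot\psi\|^2\le C\sum_jm_j^2\le C$.

The map $\zeta(u)=\chi(\|u\|)u$ and its first two derivatives are bounded independently of the dimension. The $j$-th summand of $G$ is $a^2\langle\zeta(y_j/a),\Psi_j\rangle$. Its value and its first two derivatives are therefore bounded by
\[
Ca^2,\qquad Ca\bigl(\|h^y_j\|+m_j\bigr),\qquad C\bigl(\|h^y_j\|^2+m_j^2+a^2\bigr).
\]
Summing over $j$ and using $a\sqrt B=s\le1$ gives the bounds $C$, $Cs$ and $C$. Finally, the factor $\chi(\|\bw\|)$ has universally bounded first and second derivatives, and it equals one on $\Omega$.
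\end{proof}

\subsection*{Step 3: The loss}

Let $\theta=1/(32K^2)$, $\tau=\theta s/200$ and $\bw^\circ=(1/2,0,0)$. For $V\in\V$, let $P_V$ be the orthogonal projection that keeps the coordinate $y_j[\mathcal F]$ exactly when every member of $\mathcal F$ is disjoint from $V$. Let $\hub(r)=\beta r^2/2$ for $0\le r\le1/\beta$, and $\hub(r)=r-1/(2\beta)$ for larger $r$. Define
\begin{align*}
F(\bw)&=\frac\mu2\|\bw-\bw^\circ\|^2-\theta\mu\,G(\bw),\\
\ell(\bw,V)&=F(\bw)-\frac a\alpha\,x[V]+\frac14\hub\bigl((\|P_Vy\|-\tau)_+\bigr).
\end{align*}
We call the last term the \emph{penalty}.

Since $\theta K\le1/32$, the function $F$ is convex and $2\mu$-smooth, and its gradient on $\Omega$ has norm at most $2\mu\le1/2$. The linear term has gradient of norm at most $1/4$. The penalty is one quarter of the Moreau envelope, with parameter $1/\beta$, of the distance to the convex set $\{y:\|P_Vy\|\le\tau\}$. It is therefore convex, $\frac14$-Lipschitz and $\frac\beta4$-smooth. Hence $\ell\in\Lb$. We also note that $R(\bw^\circ)=0$ and
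\begin{equation}\label{eq:Fpos}
F(\bw)\ge\mu\bigl(\tfrac1{32}-\theta K\bigr)\ge0\qquad\text{for all }\bw\in\Omega\text{ with }v\le\tfrac14 .
\end{equation}

\subsection*{Step 4: A reference trajectory}

Fix a good outcome. Let $\bw^0_1=0$ and
\[
\bw^0_{t+1}=\rho\,\bw^0_t+(1-\rho)\bw^\circ+a\,e_{V_t},
\]
where $e_V$ is the unit vector of the coordinate $x[V]$. This is SGD without the coupling term, the penalty and the projection. For $t\le T$ we have $v^0_t=(1-\rho^{t-1})/2\in[0,1/8]$ and $x^0_t[V_i]=a\rho^{t-1-i}$ for $i<t$. All other coordinates vanish. Thus $\|\bw_t^0\|\le3/8$, and
\[
\phi_{V_i}(\bw^0_t)=\varphi(\rho^{-i})\qquad(i<t),
\]
while all other angles are zero. So the angle of a recorded tuple never changes. Since $1+\frac i{4T}\le\rho^{-i}\le(1-\frac i{4T})^{-1}$, this angle is $\pi/2$ for $i\le T_0$ and zero for $i\ge T/5$. Define
\[
\tilde y_t=\frac{\theta}{4T}\sum_{i<t}\rho^{t-1-i}\,\psi(\bw^0_i).
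\]
We need two properties of these vectors.

First, $\psi(\bw^0_i)$ equals one fixed vector $\psi^*$ for all $i\ge T/5$, and all values of $\psi$ have nonnegative entries. Hence $\langle\tilde y_t,\psi^*\rangle\ge0$ for every $t$. For $t\ge T/2$, at least $T/4$ terms of the sum involve $\psi^*$, and so $\langle\tilde y_t,\psi^*\rangle\ge3\theta s^2/64$. It follows that
\begin{equation}\label{eq:large}
\|\tilde y_T\|\ge\frac{\theta s}{50},\qquad
\Bigl\|\frac1T\sum_{t=1}^T\tilde y_t\Bigr\|\ge\frac{\theta s}{50}.
\end{equation}

Second, let $T_0<i<t\le T$, and suppose that step $t$ hits group $j$. Then some $V\in\V_j$ intersects $V_t$ and has angle $\pi/2$ at $\bw_i^0$. By \eqref{eq:Psi}, the vector $\Psi_j(\bw^0_i)$ is supported on families containing $V$, so $P_{V_t}$ annihilates it. At most $\omega^2B$ groups are not hit, and therefore $\|P_{V_t}\psi(\bw^0_i)\|\le\omega s$. Bounding the terms with $i\le T_0$ by $s$, we obtain
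\begin{equation}\label{eq:hidden}
\|P_{V_t}\tilde y_{t'}\|\le\frac{\theta}{4T}(T_0s+T\omega s)\le\frac{\theta s}{400}
\qquad(1\le t'\le t\le T).
\end{equation}

\subsection*{Step 5: The actual trajectory}

Call step $t$ \emph{plain} if the penalty has zero gradient at that step and the projection does not move the point. A plain step reads
\begin{equation}\label{eq:plain}
\bw_{t+1}=\rho\,\bw_t+(1-\rho)\bw^\circ+a\,e_{V_t}+\frac{\theta}{4T}\nabla G(\bw_t).
\end{equation}
We prove by induction that, on a good outcome, all steps $t<T$ are plain. From now on $y^{(t)}$ denotes the $y$-part of $\bw_t$.

Let $t\le T$, and suppose that all steps before $t$ are plain. Comparing \eqref{eq:plain} with the reference trajectory and using Lemma~\ref{lem:G}, we find
\begin{equation}\label{eq:close}
\|\bw_i-\bw_i^0\|\le\frac{(i-1)\theta Ks}{4T}\le\frac{\theta Ks}{4}\le\frac18\qquad(i\le t).
\end{equation}
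Hence $\|\bw_i\|\le1/2$ and $v_i\le1/4$. At such a point $\nabla_yG=\psi$, provided that every block of $y$ has norm less than $a$. Under this condition a step increases the norm of a block by at most $\theta a/(4T)$, so the condition persists from $y^{(1)}=0$ onwards. Thus $y^{(i+1)}=\rho y^{(i)}+\frac\theta{4T}\psi(\bw_i)$ for $i<t$. Since $\psi$ is $K$-Lipschitz, \eqref{eq:close} gives
\begin{equation}\label{eq:yclose}
\|y^{(i)}-\tilde y_i\|\le\frac\theta4\cdot K\cdot\frac{\theta Ks}{4}=\frac{\theta s}{512}\qquad(i\le t).
\end{equation}
Together with \eqref{eq:hidden}, this shows that
\begin{equation}\label{eq:inactive}
\|P_{V_t}y^{(i)}\|<\tau\qquad(i\le t).
\end{equation}
If $t<T$, the penalty therefore has zero gradient at step $t$. The next point, before projection, is within $1/8$ of $\bw^0_{t+1}$ and so lies in $\Omega$. Step $t$ is thus plain. This completes the induction, and \eqref{eq:close}--\eqref{eq:inactive} hold with $t=T$.

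Finally, $\varphi$ vanishes near zero, so $\partial G/\partial x[V]=0$ on $\Omega$ whenever $x[V]=0$. By \eqref{eq:plain},
\begin{equation}\label{eq:unseen}
x_t[V]=0\qquad\text{for all }t\le T\text{ and all }V\notin\{V_1,\dots,V_{T-1}\}.
\end{equation}

\subsection*{Step 6: The risks}

Write $\hw=(\hat v,\hat x,\hat y)$ for either output, and consider a good outcome. By \eqref{eq:large} and \eqref{eq:yclose}, we have $\|\hat y\|\ge\theta s/50-\theta s/512\ge2\tau$. By \eqref{eq:inactive}, \eqref{eq:unseen} and \eqref{eq:Fpos},
\begin{equation}\label{eq:train}
\ell(\hw,V_T)=F(\hw)\ge0 .
\end{equation}

Now let $V$ be disjoint from the sample. By \eqref{eq:Psi} and \eqref{eq:unseen}, each $\psi(\bw_t)$ is supported on subfamilies of $\{V_1,\dots,V_{T-1}\}$, and hence so is $\hat y$. It follows that $P_V\hat y=\hat y$. Since also $\hat x[V]=0$,
\[
\ell(\hw,V)\ge F(\hw)+\Gamma,\qquad
\Gamma:=\tfrac14\hub(\tau)\ge\tfrac18\min\{\tau,\beta\tau^2\}\ge c\min\{\sigma,\beta\sigma^2\}.
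\]
A test tuple meets the sample with probability at most $kn/N$, and in that case its loss is at least $F(\hw)-1/4$. The number $\Gamma$ does not depend on $N$. For large $N$ we therefore have
\begin{equation}\label{eq:test}
R(\hw)\ge F(\hw)+\Gamma/2 .
\end{equation}

Because $R(\bw^*)\le R(\bw^\circ)=0$, inequalities \eqref{eq:train} and \eqref{eq:test} give $\Delta R(\hw)\ge\Gamma/2$ on good outcomes. The excess risk is never negative, so \eqref{eq:good} yields $\E\,\Delta R(\hw)\ge\Gamma/4$.

For the generalization error, note that $\ell(0,V)$ does not depend on $V$. Hence $R(\hw)-\ell(\hw,V_T)\ge-2$ on every outcome, while on good outcomes this difference is at least $\Gamma/2$. By \eqref{eq:gapT} and \eqref{eq:good}, $\egen\ge\Gamma/4-6T^{-3}$. Since $\sigma\ge1/T$, we have $\Gamma\ge cT^{-2}$. As $T$ exceeds a large universal constant, $\egen\ge\Gamma/8$, and the theorem is proved. \hfill$\Box$

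\end{document}
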